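# The Size of Periodic Scenario Trees: Nearly Matching Lower Bounds for Graph-Based LMI Criteria and Invariant Sets of Uncertain Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scenario tree criteria for the robust stabilization of polytopic linear systems are non-conservative, but their number of linear matrix inequalities (LMIs) is exponential in the period. We prove nearly matching lower bounds, without complexity-theoretic assumptions. Fix the number of vertices $n_d\ge2$ and a rate $\rho\in(0,1)$, and let $\tau=\ln n_d/(2\ln(1/\rho))$. The tree handles every system with $n$ states and optimal decay rate below $\rho$ using $O(n^\tau)$ LMIs. For every large $n$, some such system has no path-complete quadratic certificate with fewer than $n^{\tau-3}$ LMIs, even if the graph is tailored to the system. For convex invariant sets described by linear and second-order cone constraints with auxiliary variables, the exponent is halved: $O(n^{\tau/2})$ constraints always suffice, and $n^{\tau/2-3}$ can be necessary. Finally, we give an explicit system with three states for which every polynomial criterion of bounded degree needs $\Omega(n_d^N)$ variables, provided it accepts all ellipsoids found by the tree of period $N$ and only $N$-periodic invariant ones. This matches the tree up to a constant factor.

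## 1 Introduction

A common quadratic Lyapunov function gives a cheap but conservative test for linear systems with time-varying polytopic uncertainty. The usual remedy is to use more quadratic functions and more LMIs. The functions may depend on the current parameter [1], on a finite parameter history [2], or on the time within a period [3]. Path-complete graphs [4] unify these constructions by assigning a function to each node and an inequality to each edge. In stability analysis, every valid criterion made of such inequalities comes from a path-complete graph [5].

Abdelsalam, Subramanian and Engell [6] arrange Lyapunov matrices and gains on a scenario tree that restarts every $N$ steps. They obtain stabilizing controllers and robust periodic invariant ellipsoids from $n_d+\dots+n_d^N$ LMIs. Alves Lima, Della Rossa and Girard [7] proved that such tree LMIs are feasible for some $N$ whenever the system can be robustly stabilized by nonlinear state feedback.

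The remaining obstacle is size. Several methods try to reduce it by adapting the inequalities to the given system, for instance by selecting scenarios [8] or by refining the graph iteratively [9]. This raises the question of whether the exponential growth comes from the tree or from the problem. We show that, in the worst case and for the classes of certificates defined below, it comes from the problem.

### 1.1 Contributions

1. For fixed $n_d$ and $\rho$ and growing dimension $n$, we determine the exponent of the worst-case number of LMIs in a path-complete quadratic certificate, up to an additive constant of 3. The upper bound is attained by the tree (Theorem 1).
2. We do the same for second-order cone descriptions of convex invariant sets (Theorem 2). Here the tree can be compressed to about the square root of its size, and essentially no further. The lower bound extends, with a smaller exponent, to semidefinite blocks of order $n^\beta$ with $\beta<1/2$.
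3. For fixed $\delta\in(0,1)$ and large $N$, there are systems of dimension polynomial in $N$ that the tree of period $N$ certifies, but for which every such graph certificate has at least $n_d^{(1-\delta)N}$ LMIs (Theorem 3).
4. For periodic invariant ellipsoids, we remove both the graph structure and the growing dimension. In exchange, the competing criterion must accept every ellipsoid that the tree accepts (Theorem 4).

The proofs are in Appendix A. The probabilistic construction behind items 1–3 is in Appendix B.

### 1.2 Progress Over Existing Results

The closest earlier work is by Ahmadi and Jungers [10]. They showed that the dimension and the number of matrices do not bound the number of facets, the number of quadratic pieces or the degree of a Lyapunov function. Their examples approach the stability boundary. Our first two theorems keep a fixed stability margin and nearly match the upper bounds, and the second allows arbitrarily many auxiliary variables. The NP-hardness of approximating the joint spectral radius [11] concerns running time and does not give such size bounds.

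For stability analysis, the guarantee behind the bound $O(n^\tau)$ is known and follows from John's theorem [4, 12]. For synthesis, [7] superposes nonlinear trajectories and obtains a period that depends on the overshoot constant. Lemma 2 combines these two ideas to remove that constant. The main contribution of this paper is the lower bounds.

We use several ideas from other areas. The factorization of slack matrices is due to Yannakakis [13] and, for cones, to Gouveia, Parrilo and Thomas [14]. Testing a factorization against one linear functional is the method of [15, 16]. The sorting argument in Lemma 6 comes from compressed sensing [17]. Theorem 4 uses quantifier elimination as in [14], sums of square roots as in [18], and tight internal ellipsoids as in [19].

### 1.3 Notations

The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius and nuclear norms by $\|\cdot\|_F$ and $\|\cdot\|_*$. For $S\succ0$, let $\mathcal E(S)=\{x: x^TS^{-1}x\le1\}$. The convex hull is $Co(\cdot)$.

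Let $\Gamma=\{1,\dots,n_d\}$ with $n_d\ge2$. The set $\Gamma^t$ consists of the words $w=w_1\cdots w_t$ of length $|w|=t$. The empty word is $\emptyset$, and $ab$ is the concatenation of $a$ and $b$.

### 1.4 System Description and Preliminaries

Consider

$$x_{t+1}=A_tx_t+B_tu_t,\qquad (A_t,B_t)\in Co\{(\bar A_i,\bar B_i): i\in\Gamma\},\tag{1}$$

with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^{n_u}$. The state is measured. The matrices vary arbitrarily and are unknown when $u_t$ is chosen. We write $\bar A_w=\bar A_{w_t}\cdots\bar A_{w_1}$.

**Definition 1.** The *optimal rate* $\rho^*$ is the infimum of all $\lambda>0$ for which some controller $u_t=\kappa_t(x_0,\dots,x_t)$ and some constant $c$ give $\|x_t\|\le c\lambda^t\|x_0\|$ along all closed-loop trajectories.

**Definition 2.** The *tree LMIs* of period $N$ [6] are

$$\begin{pmatrix}S_w&(\bar A_iS_w+\bar B_iL_w)^T\\ \bar A_iS_w+\bar B_iL_w&S_{wi}\end{pmatrix}\succ0,\qquad |w|<N,\ i\in\Gamma,\tag{2}$$

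where $S_{wi}$ stands for $S_\emptyset$ if $|wi|=N$.

If (2) holds, the gain $L_wS_w^{-1}$ moves $\mathcal E(S_w)$ into $\mathcal E(S_{wi})$ under vertex $i$. Interpolating these gains stabilizes (1) and makes $\mathcal E(S_\emptyset)$ robust periodic invariant [6].

Throughout, for $\rho\in(0,1)$,

$$\tau=\frac{\ln n_d}{2\ln(1/\rho)},\qquad\text{so that } n_d=\rho^{-2\tau}.$$

## 2 The Number of LMIs for Robust Stabilization

**Definition 3.** A *graph certificate* consists of a finite directed graph with edges labelled by $\Gamma$, a matrix $P_\nu\succ0$ for each node $\nu$, and a gain $K$ for each edge. Every word must label some path. An edge from $\nu$ to $\mu$ with label $i$ and gain $K$ must satisfy

$$(\bar A_i+\bar B_iK)^TP_\mu(\bar A_i+\bar B_iK)\prec P_\nu .\tag{3}$$

The *size* of the certificate is its number of edges.

The graph may depend on the system in any way. A solution of (2) is a graph certificate with $P_w=S_w^{-1}$. Definition 3 does not require a causal implementation of the gains, which only strengthens the lower bounds.

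### 2.1 An Upper Bound from Scenario Trees

**Lemma 1.** *Let $S\succ0$. Suppose that matrices $X_w,U_w$ satisfy $X_\emptyset=I$ and $X_{wi}=\bar A_iX_w+\bar B_iU_w$ for $|w|<N$, and that $X_wSX_w^T\prec S$ for $|w|=N$. Then (2) is feasible with $S_\emptyset=S$.*

**Lemma 2.** *If $\rho^*<\rho$ and $\rho^N\sqrt n<1$, then (2) is feasible with period $N$.*

*Proofs.* See Appendix A.

### 2.2 A Family of Hard Systems

**Main Idea:** The system spreads a scalar over $q$ channels, flips their signs according to the uncertainty for $T$ steps, and adds them up again. Every scenario produces strong cancellation, so the system is stable. At an intermediate time, however, one quadratic function can exploit this cancellation only for a short list of pasts or a short list of futures. The inequality that passes from the first kind of function to the second therefore serves very few scenarios.

Let $T\ge2$, let $D_{t,i}$ ($1\le t\le T$, $i\in\Gamma$) be $q\times q$ diagonal matrices with diagonal entries $\pm1$, and let $e=(1,\dots,1)^T/\sqrt q$. For $1\le t<T$, $a\in\Gamma^t$ and $b\in\Gamma^{T-t}$, define

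$$p_a=D_{t,a_t}\cdots D_{1,a_1}e,\qquad p'_b=D_{t+1,b_1}\cdots D_{T,b_{T-t}}e,\qquad f(ab)=p_a^Tp'_b .$$

The value $f(w)$ does not depend on where $w$ is cut. Put

$$\ell=T\ln n_d,\qquad s=\lceil q/\ell^5\rceil,\qquad \eta=2\sqrt{\ell/q}.$$

**Lemma 3.** *There is an absolute constant $\ell_0\ge100$ such that, if $\ell\ge\ell_0$ and $q\ge\ell^7$, the signs can be chosen so that the following hold for every $1\le t<T$.*

- *A. $|f(w)|\le\eta$ for all $w\in\Gamma^T$.*
- *B. The matrix with columns $p_a$, for at most $s$ distinct words $a\in\Gamma^t$, has norm at most $\sqrt2$. The same holds for the columns $p'_b$, $b\in\Gamma^{T-t}$.*
- *C. If $\mathcal A\subseteq\Gamma^t$ and $\mathcal B\subseteq\Gamma^{T-t}$ have at least $s$ elements each, the mean of $f(ab)^2$ over $\mathcal A\times\mathcal B$ is at least $1/(4q)$.*

*Proof.* See Appendix B.

Fix such parameters and signs, and a number $\Lambda\ge1$. The system $\Sigma(T,q,\Lambda)$ has state blocks $x^{(0)}\in\mathbb R$ and $x^{(1)},\dots,x^{(T-1)}\in\mathbb R^q$. Its vertices are $\bar B_i=0$ and

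$$\begin{aligned}(\bar A_ix)^{(1)}&=D_{1,i}e\,x^{(0)},\\ (\bar A_ix)^{(t)}&=D_{t,i}x^{(t-1)}\quad(2\le t<T),\\ (\bar A_ix)^{(0)}&=\Lambda e^TD_{T,i}x^{(T-1)}.\end{aligned}\tag{4}$$

Its dimension is at most $Tq$. We may append states that are reset to zero at every step, which affects none of the arguments.

A full cycle from block 0 with word $w$ multiplies $x^{(0)}$ by $\Lambda f(w)$. On each block, a product of vertices consists of full cycles and at most two partial ones. General products are convex combinations of vertex products. Hence

$$\rho^*\le(\Lambda\eta)^{1/T}.\tag{5}$$

### 2.3 A Lower Bound for All Graphs

**Lemma 4.** *If $\Lambda\ge\ell^6$, every graph certificate for $\Sigma(T,q,\Lambda)$ has size at least $n_d^T/q^2$.*

**Theorem 1.** *Fix $n_d\ge2$ and $\rho\in(0,1)$.*

- *A. For every system with $n$ states and $\rho^*<\rho$, the tree LMIs are feasible with at most $2n_d\,n^\tau$ inequalities.*
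- *B. For every sufficiently large $n$, there is a system with $n$ states and $\rho^*<\rho$ for which every graph certificate has size at least $n^{\tau-3}$.*

*Proofs.* See Appendix A.

**Example 1.** Three interval parameters give $n_d=8$. For $\rho=0.99$ we have $\tau\approx103.5$. For large $n$, the worst-case size of the smallest graph certificate lies between $n^{100}$ and $n^{104}$.

**Remark 1.** Since $\bar B_i=0$ in (4), part B already holds for stability analysis. It covers criteria with slack variables whenever each of their LMIs implies one inequality (3) of a graph certificate. It also covers edges labelled by longer words, if size means total label length. Indeed, such an edge can be subdivided backwards using the matrices $\bar A_i^TP\bar A_i+\varepsilon I$.

## 3 Invariant Sets and Periodic Invariance

**Definition 4.** An *invariant body* is a bounded convex set $Q$, with the origin in its interior, such that every $x\in Q$ has an input $u$ with $\bar A_ix+\bar B_iu\in Q$ for all $i$. It is *contractive* if the successors can be placed in $\theta Q$ for a fixed $\theta<1$.

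**Definition 5.** A *conic description* of $Q$ of size $R$ and order $k\ge2$ is a representation

$$Q=\{x:\ \exists\zeta\ \text{ with }\ \mathcal L_0(x,\zeta)=0,\ \ \mathcal L_j(x,\zeta)\in\mathcal K_j,\ j=1,\dots,R\}.$$

The maps $\mathcal L_j$ are affine. Each $\mathcal K_j$ is a second-order cone of any dimension or a cone of positive semidefinite matrices of order at most $k$.

Auxiliary variables and equations are not counted, and a linear inequality is a block of order one. The definition covers polytopes, intersections and convex hulls of ellipsoids, and the feasible sets of model predictive controllers based on linear, quadratic or second-order cone programs.

### 3.1 Invariant Sets from Trees of Half the Depth

In [6], the sets within a period are described by enumerating the past. In the second half of the period, it is cheaper to enumerate the future.

**Lemma 5.** *If (2) is feasible with period $N$, there is a contractive invariant body described by at most $6n_d^{\lfloor N/2\rfloor}$ second-order cones of dimension $n+1$.*

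The hard systems leave little room for further compression.

**Lemma 6.** *Let $T$ be even, $k\ge2$ and $\Lambda\ge k\ell^6$. Every conic description of order $k$ of any invariant body of $\Sigma(T,q,\Lambda)$ has size at least $n_d^{T/2}/q^2$.*

**Theorem 2.** *Fix $n_d\ge2$, $\rho\in(0,1)$ and $\beta\in[0,1/2)$.*

- *A. Every system with $n$ states and $\rho^*<\rho$ has a contractive invariant body described by at most $6\sqrt{n_d}\,n^{\tau/2}$ second-order cones.*
- *B. For every sufficiently large $n$, there is a system with $n$ states and $\rho^*<\rho$ for which every conic description of order $n^\beta\ln n$, of any invariant body, has size at least $n^{(1-2\beta)\tau/2-3}$.*

The bounds can also be stated for a prescribed period.

**Theorem 3.** *Fix $n_d\ge2$ and $\delta\in(0,1)$. For every sufficiently large $N$, there is a system with at most $N^{150/\delta}$ states such that:*

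- *A. The tree LMIs of period $N$ are feasible.*
- *B. Every graph certificate has size at least $n_d^{(1-\delta)N}$.*
- *C. Every conic description of order $N/3$ of any invariant body has size at least $n_d^{(1-\delta)N/2}$.*

*Proofs.* See Appendix A.

**Remark 2.** These lower bounds concern every invariant body, however small. They therefore apply to the bounded sublevel sets of convex Lyapunov functions. They do not cover arbitrarily large semidefinite blocks, such as those of sum-of-squares methods. They are asymptotic worst-case statements, and do not exclude large savings for particular plants.

### 3.2 Periodic Invariant Ellipsoids in Dimension Three

Let $\mathcal C_N$ be the set of matrices $S_\emptyset$ that occur in solutions of (2). Let $\mathcal I_N$ be the set of $S\succ0$ such that some causal controller returns every $x_0\in\mathcal E(S)$ to $\mathcal E(S)$ at time $N$, for all uncertainty sequences. A valid criterion for $N$-periodic invariance that is no more conservative than the tree accepts a set between $\mathcal C_N$ and $\mathcal I_N$.

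Let $x=(y,\xi)\in\mathbb R^2\times\mathbb R$ and $u=(u_1,\dots,u_{n_d-1})$ with $u_i\in\mathbb R^2$. Define vertex $i$ by

$$\xi^+=0,\qquad y^+=\begin{cases}u_i,&i<n_d,\\ M_{n_d}^{-1}\big(y-\sum_{j<n_d}M_ju_j\big),&i=n_d,\end{cases}\qquad M_i=\begin{pmatrix}1&1-i\\0&n_d\end{pmatrix}.\tag{6}$$

**Theorem 4.** *There is an absolute constant $c>0$ such that the following holds for (6), for all $n_d\ge2$ and $N\ge1$. Suppose that*

$$\mathcal C_N\subseteq\{S:\ \exists\zeta\in\mathbb R^{n_\zeta}\ \ \Phi(S,\zeta)\}\subseteq\mathcal I_N,$$

*where $\Phi$ is a Boolean combination of finitely many real polynomial inequalities of degree at most $d$. Then*

$$(n_\zeta+2)\ln(4d)\ge c\,n_d^N .$$

*Proof.* See Appendix A.

**Remark 3.** By the principal minor tests, LMIs of order $k$ give $d\le k$, and bilinear matrix inequalities give $d\le2k$. Their number and structure are unrestricted. For (6), the tree LMIs have order 6 and at most $12n_d^N$ variables, so the bound is attained up to an absolute constant factor. The theorem makes no claim about criteria that lose some ellipsoids of $\mathcal C_N$.

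## 4 Conclusion

For a fixed decay rate and growing dimension, no choice of a path-complete graph lowers the worst-case exponent of the scenario tree by more than 3. Second-order cone descriptions of invariant sets need half that exponent, up to the same additive constant. For the system (6), retaining all periodic invariant ellipsoids of the tree requires its number of variables, up to a constant factor, in any valid polynomial criterion of bounded degree. Whether a bound like Theorem 2.B holds for semidefinite blocks of unrestricted order remains open.

## References

[1] J. Daafouz, J. Bernussou. Parameter dependent Lyapunov functions for discrete time systems with time varying parametric uncertainties. *Systems Control Lett.* 43, 2001.

[2] J.-W. Lee, G. E. Dullerud. Uniform stabilization of discrete-time switched and Markovian jump linear systems. *Automatica* 42, 2006.

[3] Y. I. Lee, B. Kouvaritakis. Constrained robust model predictive control based on periodic invariance. *Automatica* 42, 2006.

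[4] A. A. Ahmadi, R. M. Jungers, P. A. Parrilo, M. Roozbehani. Joint spectral radius and path-complete graph Lyapunov functions. *SIAM J. Control Optim.* 52, 2014.

[5] R. M. Jungers, A. A. Ahmadi, P. A. Parrilo, M. Roozbehani. A characterization of Lyapunov inequalities for stability of switched systems. *IEEE Trans. Automat. Control* 62, 2017.

[6] Y. Abdelsalam, S. Subramanian, S. Engell. Periodic scenario trees: A novel framework for robust periodic invariance and stabilization of constrained uncertain linear systems. arXiv:2405.16543, 2024.

[7] T. Alves Lima, M. Della Rossa, A. Girard. Feedback stabilization of switched systems under arbitrary switching: A convex characterization. arXiv:2506.03759, 2025.

[8] A. Sala. Stability analysis of LPV systems: Scenario approach. *Automatica* 104, 2019.

[9] L. Ninite, R. M. Jungers. Iterative graph lifting for automatic design of path-complete stability certificates. arXiv:2607.00637, 2026.

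[10] A. A. Ahmadi, R. M. Jungers. Lower bounds on complexity of Lyapunov functions for switched linear systems. *Nonlinear Anal. Hybrid Syst.* 21, 2016.

[11] J. N. Tsitsiklis, V. D. Blondel. The Lyapunov exponent and joint spectral radius of pairs of matrices are hard, when not impossible, to compute and to approximate. *Math. Control Signals Systems* 10, 1997.

[12] V. D. Blondel, Y. Nesterov, J. Theys. On the accuracy of the ellipsoid norm approximation of the joint spectral radius. *Linear Algebra Appl.* 394, 2005.

[13] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* 43, 1991.

[14] J. Gouveia, P. A. Parrilo, R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.* 38, 2013.

[15] T. Rothvoss. The matching polytope has exponential extension complexity. *J. ACM* 64, 2017.

[16] H. Fawzi, P. A. Parrilo. Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity. arXiv:1311.2571, 2013.

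[17] E. J. Candès, J. Romberg, T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.* 59, 2006.

[18] J. Nie, P. A. Parrilo, B. Sturmfels. Semidefinite representation of the k-ellipse. In *Algorithms in Algebraic Geometry*, Springer, 2008.

[19] A. B. Kurzhanski, I. Vályi. *Ellipsoidal Calculus for Estimation and Control*. Birkhäuser, 1997.

[20] F. John. Extremum problems with inequalities as subsidiary conditions. In *Courant Anniversary Volume*, 1948.

[21] S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[22] S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

## Appendix A: Proofs

**Proof of Lemma 1.** Let $Z_\emptyset=0$ and $Z_{wi}=\bar A_iZ_w\bar A_i^T+I$. For $\varepsilon>0$, put

$$S_w=X_wSX_w^T+\varepsilon Z_w\succ0,\qquad L_w=U_wSX_w^T .$$

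If we use this formula at the leaves as well, the matrix in (2) equals

$$\binom{X_w}{X_{wi}}S\binom{X_w}{X_{wi}}^T+\varepsilon\binom{I}{\bar A_i}Z_w\binom{I}{\bar A_i}^T+\begin{pmatrix}0&0\\0&\varepsilon I\end{pmatrix}.$$

Each term is positive semidefinite. A vector in the kernel has second component zero by the last term, and then first component zero because $S_w\succ0$. The matrix is therefore positive definite. For small $\varepsilon$, every leaf has $S_w\prec S$, so replacing the leaf matrices by $S$ preserves definiteness. ∎

**Proof of Lemma 2.** A *tree trajectory* is a family $(x_w,u_w)$, indexed by all words, with $x_{wi}=\bar A_ix_w+\bar B_iu_w$. These families form a vector space. Define

$$V(x)=\inf\Big\{\sup_w\rho^{-|w|}\|x_w\|:\ x_\emptyset=x\Big\}.$$

Running a controller of rate $\rho$ on the vertex sequences gives $\|x\|\le V(x)\le c\|x\|$, so $V$ is a norm. Subtrees are tree trajectories. Hence, for each $x$ and $\varepsilon>0$, some tree trajectory rooted at $x$ has $V(x_w)\le(1+\varepsilon)\rho^NV(x)$ for all $|w|=N$.

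Change coordinates so that the minimum-volume ellipsoid containing $\{V\le1\}$ is the Euclidean ball. Then $\|x\|\le V(x)$. By John's theorem [20], there are $c_j>0$ and $z_j$ with

$$V(z_j)=\|z_j\|=1,\qquad \sum_jc_jz_jz_j^T=I,\qquad \sum_jc_j=n.$$

Choose tree trajectories $(x^j_w,u^j_w)$ as above, rooted at $z_j$. The matrices $X_w=\sum_jc_jx^j_wz_j^T$ and $U_w=\sum_jc_ju^j_wz_j^T$ satisfy the recursion of Lemma 1. For $|w|=N$, Cauchy–Schwarz gives

$$\|X_wx\|\le(1+\varepsilon)\rho^N\sum_jc_j|z_j^Tx|\le(1+\varepsilon)\rho^N\sqrt n\,\|x\|.$$

For small $\varepsilon$, Lemma 1 applies with $S=I$. Feasibility of (2) does not depend on the coordinates. ∎

**Proof of Lemma 4.** Let $\pi_\nu>0$ be the diagonal entry of $P_\nu$ for $x^{(0)}$, and let $P_{\nu,t}\succ0$ be its diagonal block for $x^{(t)}$.

*Step 1: a path for each word.* Fix $w\in\Gamma^T$ and take a path labelled by many consecutive copies of $w$. Some node occurs twice at the boundaries between copies, so $\pi_\nu$ cannot strictly decrease across every copy. Thus $w$ labels a path $\nu_0,\dots,\nu_T$ with $\pi_{\nu_T}\ge\pi_{\nu_0}$. Fix one such path for each $w$.

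Write $w=ab$ with $1\le|a|=t<T$, and put $P=P_{\nu_t,t}$. Chaining (3) along $a$, from the unit vector of block 0, gives $p_a^TPp_a\le\pi_{\nu_0}$. Chaining (3) along $b$, from a vector $y$ in block $t$, gives

$$\pi_{\nu_T}\Lambda^2(y^Tp'_b)^2\le y^TPy .$$

Take $y=P^{-1}p'_b$ and combine the two inequalities. This yields

$$\big(p_a^TPp_a\big)\big(p_b'^TP^{-1}p'_b\big)\le\Lambda^{-2}.\tag{7}$$

*Step 2: short lists.* For each node $\nu$ and $1\le t<T$, let $\mathcal A_{\nu,t}$ list the $s$ words $a\in\Gamma^t$ with the smallest values of $p_a^TP_{\nu,t}p_a$. Let $\mathcal B_{\nu,t}$ list the $s$ words $b\in\Gamma^{T-t}$ with the smallest values of $p_b'^TP_{\nu,t}^{-1}p'_b$. Break ties arbitrarily, and list all words if there are fewer than $s$. Also put $\mathcal A_{\nu,0}=\mathcal B_{\nu,T}=\{\emptyset\}$.

We claim that, in the situation of (7), $a\in\mathcal A_{\nu_t,t}$ or $b\in\mathcal B_{\nu_t,t}$. Suppose not. Then both lists have exactly $s$ elements. Let $Y$ and $Y'$ have the listed vectors as columns, and put $F=Y^TY'$. By (7) and the choice of the lists,

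$$\|F\|_*\le\|P^{1/2}Y\|_F\,\|P^{-1/2}Y'\|_F\le s/\Lambda .$$

Lemma 3.B gives $\|F\|\le2$. With Lemma 3.C,

$$\frac{s^2}{4q}\le\|F\|_F^2\le\|F\|\,\|F\|_*\le\frac{2s}{\Lambda}.$$

Hence $\Lambda\le8q/s\le8\ell^5$, which contradicts $\Lambda\ge\ell^6$.

*Step 3: counting.* For a given $w$, let $t\le T-1$ be the largest index with $w_1\cdots w_t\in\mathcal A_{\nu_t,t}$. It exists because $t=0$ qualifies. Then $w_{t+2}\cdots w_T\in\mathcal B_{\nu_{t+1},t+1}$, by the claim or because this word is empty.

So $w$ is determined by $t$, the labelled edge from $\nu_t$ to $\nu_{t+1}$, and one position in each of two lists. If there are $E$ edges, then $n_d^T\le Ts^2E$. Finally, $T\le2\ell$ and $s\le2q/\ell^5$ give $Ts^2\le q^2$. ∎

**Proof of Lemma 5.** Since (2) is strict, it remains valid after all $(\bar A_i,\bar B_i)$ are divided by some $\theta<1$. An invariant body for the scaled system is contractive for the original one, so it suffices to construct an invariant body.

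Let $\mathbb B$ be a ball about the origin that contains every $\mathcal E(S_w)$. Define $\mathcal X_0=\mathcal E(S_\emptyset)$ and

$$\mathcal X_{j+1}=\{x\in\mathbb B:\ \exists u\ \ \forall i\ \ \bar A_ix+\bar B_iu\in\mathcal X_j\}.$$

Backward induction gives $\mathcal E(S_w)\subseteq\mathcal X_{N-|w|}$. With $m=\lfloor N/2\rfloor$, put

$$Q=Co\Big(\bigcup_{|w|\le m}\mathcal E(S_w)\ \cup\bigcup_{j\le N-m-1}\mathcal X_j\Big).$$

An ellipsoid with $|w|<m$ can be steered into its children, and one with $|w|=m$ into $\mathcal X_{N-m-1}$. For $j\ge1$, the set $\mathcal X_j$ can be steered into $\mathcal X_{j-1}$. Convex combinations of the inputs show that $Q$ is an invariant body.

The set $\mathcal X_j$ is described by one norm constraint for each node of a tree of depth $j$. To describe $Q$, write $x$ as a sum of one point from a scaled copy of each generating set, with scale factors that sum to one. This replaces the right-hand side of each norm constraint by a multiple of a scale factor and adds only equations. Since $N-m-1\le m$, the number of cones is at most

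$$2n_d^m+\sum_{j\le m}2n_d^j\le6n_d^m .\qquad∎$$

**Proof of Lemma 6.** Let $H=n_d^{T/2}$, and let $a$ and $b$ range over $\Gamma^{T/2}$. Any description has size $R\ge1$, so we may assume $H\ge s$.

*Step 1: a slack matrix.* Scale $Q$ so that $\sup_Q|x^{(0)}|=1$, and pick $\hat x\in Q$ with $|\hat x^{(0)}|=1/2$. By invariance, the points $\bar A_a\hat x$ lie in $Q$, and the affine functions $1\pm(\bar A_bx)^{(0)}$ take values in $[0,2]$ on $Q$. Choose $\sigma=\pm1$ with $\sigma\sum_{a,b}f(ab)\ge0$. Evaluating the functions of the appropriate sign at these points gives

$$G(a,b)=1+\tfrac12\sigma\Lambda f(ab)\in[0,2].$$

By Lemma 3.C and $q\le s\ell^5$,

$$\sigma\sum_{a,b}f(ab)G(a,b)\ge\frac{\Lambda H^2}{8q}\ge\frac{k\ell H^2}{8s}\ge\frac{8kH^2}{s}.\tag{8}$$

*Step 2: factorization.* Replace each $\mathcal K_j$ by its smallest face that contains all feasible values of $\mathcal L_j$. A nonzero face is again a cone of an allowed type, and it is self-dual in its span. A relative interior point of the feasible set maps into the relative interior of each face, so strong conic duality holds.

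Consequently, every affine function that is nonnegative on $Q$ agrees on the feasible set with $Z_0+\sum_j\langle\mathcal L_j(x,\zeta),Z_j\rangle$, for some $Z_0\ge0$ and $Z_j\in\mathcal K_j$. Choosing a feasible $\zeta$ for each point $\bar A_a\hat x$, we obtain

$$G=\sum_{j=0}^RG_j,\qquad G_j(a,b)=\langle Y_j(a),Z_j(b)\rangle\ge0,\qquad Y_j(a),Z_j(b)\in\mathcal K_j,$$

where $\mathcal K_0=[0,\infty)$.

*Step 3: normalization.* Fix $j$. We show that $G_j(a,b)=y_a^Tz_b$ for Euclidean vectors satisfying

$$\sum_a\|y_a\|\ \sum_b\|z_b\|\le k\sum_{a,b}G_j(a,b).\tag{9}$$

Let $\bar Y=\sum_aY_j(a)$. For a semidefinite cone, restrict to the range of $\bar Y$ and take the vectorizations of

$$\bar Y^{-1/2}Y_j(a)\bar Y^{-1/2}\qquad\text{and}\qquad\bar Y^{1/2}Z_j(b)\bar Y^{1/2}.$$

The Frobenius norm of a positive semidefinite matrix is at most its trace. The two sums in (9) are thus at most $k$ and $\sum G_j$.

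For a second-order cone with $\bar Y$ in its interior, choose a linear automorphism $W$ of the cone with $W\bar Y=(1,0,\dots,0)^T$. The vectors $y_a=WY_j(a)$ and $z_b=W^{-T}Z_j(b)$ lie in the cone, so their norms are at most $\sqrt2$ times their first coordinates. These coordinates sum to $1$ and to $\sum G_j$, respectively, which gives (9) with constant $2\le k$. If $\bar Y$ is on the boundary, all $Y_j(a)$ lie on one ray, and we are in the semidefinite case of order one.

*Step 4: the contribution of one cone.* Sort the words $a$ by decreasing $\|y_a\|$. Split them into consecutive groups $J_0,J_1,\dots$ of size $s$, the last possibly smaller. For $l\ge1$, Lemma 3.B gives

$$\Big\|\sum_{a\in J_l}p_ay_a^T\Big\|_F\le\sqrt2\Big(\sum_{a\in J_l}\|y_a\|^2\Big)^{1/2}\le\sqrt{\frac2s}\sum_{a\in J_{l-1}}\|y_a\|.$$

Summing over $l$,

$$\Big\|\sum_{a\notin J_0}p_ay_a^T\Big\|_F\le\sqrt{\frac2s}\sum_a\|y_a\| .$$

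The same estimate holds for $\sum_{b\notin J'_0}p'_bz_b^T$, where $J'_0$ is the first group of the words $b$. The Frobenius inner product of these two matrices is the sum of $f(ab)G_j(a,b)$ over $a\notin J_0$ and $b\notin J'_0$. At most $2sH$ pairs are omitted, and each has $|fG_j|\le2$. By (9),

$$\Big|\sum_{a,b}f(ab)G_j(a,b)\Big|\le\frac{2k}s\sum_{a,b}G_j(a,b)+4sH .$$

Sum over $j$, use $\sum G\le2H^2$, and compare with (8):

$$\frac{8kH^2}s\le\frac{4kH^2}s+4sH(R+1).$$

Hence $2R\ge R+1\ge kH/s^2\ge2H/q^2$. ∎

**Proof of Theorems 1 and 2.** For the upper bounds, let $N$ be the least positive integer with $\rho^N\sqrt n<1$. Then $n_d^{N-1}=\rho^{-2\tau(N-1)}\le n^\tau$. By Lemma 2, the tree LMIs are feasible, and there are at most $2n_d^N$ of them. This proves Theorem 1.A, and Lemma 5 gives Theorem 2.A.

For the lower bounds, let $T$ be the largest even integer with

$$\rho^{-T}\le n^{1/2-\beta}(\ln n)^{-9}.$$

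Put $q=\lfloor n/T\rfloor$, $k=n^\beta\ln n$ and $\Lambda=k\ell^6$. Both $T$ and $\ell$ are of order $\ln n$, so Lemma 3 applies for large $n$. Pad $\Sigma(T,q,\Lambda)$ to dimension $n$. We have

$$\Lambda\eta=O\big(n^{\beta-1/2}(\ln n)^8\big),$$

which is smaller than $\rho^T$ for large $n$. By (5), $\rho^*<\rho$. Moreover,

$$n_d^T=(\rho^{-T})^{2\tau}=n^{(1-2\beta)\tau-o(1)},\qquad q\le n .$$

Lemma 4 with $\beta=0$ gives Theorem 1.B, and Lemma 6 gives Theorem 2.B. ∎

**Proof of Theorem 3.** Choose an even $T$ such that $\Delta=N-T$ lies in $[\delta N/4,\delta N/2]$. Then $N\le2T$. Put

$$J=\lceil T/\Delta\rceil\le5/\delta,\qquad \Lambda=\ell^7,\qquad q=\lceil\ell^{28J+2}\rceil .$$

For large $N$, Lemma 3 applies, $\Lambda^{2J}\eta<1$, and $Tq\le N^{150/\delta}$. Since $T\ge(1-\delta/2)N$ and $q$ is polynomial in $N$, parts B and C follow from Lemma 4 and from Lemma 6 with $k=\ell\ge N/3$.

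For part A, read block indices modulo $T$. A product of $N$ vertices maps block $t$ to block $t+N$ and meets the factor $\Lambda$ at most twice. Call $t$ *good* if $(-t\bmod T)\le\Delta$. In that case the $N$ steps include a full cycle from block 0. The norm of the product on block $t$ is therefore at most $g_t$, where $g_t=\Lambda^2\eta$ for good $t$ and $g_t=\Lambda^2$ otherwise.

Adding $N$ to $t$ lowers $-t$ by $\Delta$ modulo $T$. Hence at least one of $t,t+N,\dots,t+(J-1)N$ is good, and $\prod_{l=0}^{J-1}g_{t+lN}<1$. The weights

$$\omega_t=\sum_{j=0}^{J-1}\prod_{l=0}^{j-1}g_{t+lN}^2$$

satisfy

$$g_t^2\omega_{t+N}=\omega_t-1+\prod_{l=0}^{J-1}g^2_{t+lN}<\omega_t .$$

So $P=\operatorname{diag}(\omega_tI)$ satisfies $\bar A_w^TP\bar A_w\prec P$ for all $|w|=N$. Apply Lemma 1 with $S=P^{-1}$, $X_w=\bar A_w$ and $U_w=0$. ∎

**Proof of Theorem 4.** In (6), the tuples of successors of $y$ that inputs can produce are exactly those with $y=\sum_iM_iy_i$. By induction, the attainable tuples of leaves are exactly those with

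$$y=\sum_{w\in\Gamma^N}M_wy_w,\qquad M_w=M_{w_1}\cdots M_{w_N}=\begin{pmatrix}1&-j(w)\\0&H\end{pmatrix},\tag{10}$$

and the inputs depend linearly on the leaves. Here $H=n_d^N$, and $j(w)=\sum_t(w_t-1)n_d^{N-t}$ takes each value in $\{0,\dots,H-1\}$ once.

For $z\in\mathbb R$ and $v\in\mathbb R^2$, put $g=(1,z)^T$ and

$$h(z)=\sum_w\|M_w^Tg\|=\sum_{j=0}^{H-1}\sqrt{1+(Hz-j)^2},\qquad S(v)=\begin{pmatrix}I+vv^T&v\\v^T&1\end{pmatrix}.$$

Then $\mathcal E(S(v))=\{\|y-v\xi\|^2+\xi^2\le1\}$. The maximum of $g^Ty$ on this ellipsoid is

$$\psi(z,v)=\big(\|g\|^2+(g^Tv)^2\big)^{1/2}.$$

*Step 1: if $S(v)\in\mathcal I_N$, then $\psi(z,v)\le h(z)$.* Every leaf has $\xi=0$, so it lies in the ellipsoid only if $\|y_w\|\le1$. The claim follows from (10).

*Step 2: $\psi(z,v)$ comes arbitrarily close to $h(z)$ with $S(v)\in\mathcal C_N$.* Let $O_w$ be the rotation that takes $e_1=(1,0)^T$ to the direction of $M_w^Tg$, and put $W=\sum_wM_wO_w$. Then $W^Tg=h(z)e_1$.

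Let $O$ rotate $e_1$ to the direction of $g$. Each matrix $O^TM_wO_w$ is lower triangular, with positive diagonal and determinant $H$. Cauchy–Schwarz gives $\det W\ge H^3$. Also $\|W\|\le\sum_w\|M_w\|_F\le\sqrt2H^2$. The smallest singular value of $W$ is therefore at least $H/\sqrt2>1$, so $\Theta=WW^T-I\succ0$.

For $0<\theta<1$, take $v=\theta\,\Theta g/(g^T\Theta g)^{1/2}$. Then $I+vv^T\prec WW^T$. The leaves $y_w=O_wW^{-1}y$ satisfy (10) and are linear in the initial state. They define matrices as in Lemma 1 with $X_wS(v)X_w^T=\operatorname{diag}(Y_w,0)$ and $Y_w\prec I$. Thus

$$S(v)-X_wS(v)X_w^T=\operatorname{diag}(I-Y_w,0)+\binom v1\binom v1^T\succ0,$$

and $S(v)\in\mathcal C_N$. Finally,

$$\psi(z,v)^2=\|g\|^2+\theta^2\big(h(z)^2-\|g\|^2\big)\to h(z)^2\qquad(\theta\to1).$$

*Step 3: elimination.* By Steps 1 and 2, the set

$$\mathcal Y=\{(z,r):\ \exists v,\zeta\ \ \Phi(S(v),\zeta)\ \text{ and }\ r^2\le\psi(z,v)^2\}$$

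satisfies $\sup\{r:(z,r)\in\mathcal Y\}=h(z)$ for every $z$. Its formula has $n_\zeta+2$ quantified variables and degree at most $4d$.

We use the following form of [21, Theorem 14.16]. Eliminating $j$ existential variables from a formula with two free variables and degree at most $D\ge2$ gives a quantifier-free formula of degree at most $D^{Cj}$. The constant $C$ is absolute, and the number of polynomials plays no role.

Every point $(z,h(z))$ lies on the boundary of $\mathcal Y$, so it is a zero of one of the finitely many nonzero polynomials in the resulting formula. One of them, $p$, vanishes at uncountably many such points. Since $h$ is analytic,

$$p(z,h(z))\equiv0,\qquad\deg p\le(4d)^{C(n_\zeta+2)} .$$

*Step 4: the degree.* Analytic continuation around the point $(j+\sqrt{-1})/H$ changes the sign of the $j$-th square root in $h$ and of no other. Hence all $2^H$ signed sums of these square roots are roots of $p(z,\cdot)$.

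These sums are distinct functions. Otherwise a nonempty signed subsum would vanish identically. Changing one of its signs by continuation would then force a single square root to vanish identically.

For generic $z$, the nonzero polynomial $p(z,\cdot)$ therefore has at least $2^H$ roots. So $(4d)^{C(n_\zeta+2)}\ge2^H$, which is the claim with $c=(\ln2)/C$. ∎

## Appendix B: Auxiliary Result on Random Signs

We use the upper half of the restricted isometry theorem for bounded orthonormal systems [22, Theorem 12.31]. Let $\chi_1,\dots,\chi_H$ be orthonormal functions on a probability space, bounded by 1 in absolute value. Form the $q\times H$ matrix of their values at $q$ independent samples, divided by $\sqrt q$. There is an absolute constant $C$ such that, if $q\ge Cs\ln^4H$, then with probability at least $1-H^{-\ln^3H}$ every submatrix formed by at most $s$ of its columns has norm at most $\sqrt2$.

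**Proof of Lemma 3.** Choose all signs independently and uniformly. For independent uniform signs $\xi_{t,i}$, the functions

$$\chi_w=\prod_{t=1}^T\xi_{t,w_t},\qquad w\in\Gamma^T,$$

are orthonormal, have mean zero, and take the values $\pm1$. There are $\exp(\ell)$ of them. The $q$ diagonal positions provide $q$ independent samples, and $f(w)$ is the sample mean of $\chi_w$.

*Part A.* Hoeffding's inequality gives $\Pr(|f(w)|>\eta)\le2\exp(-2\ell)$. So A fails with probability at most $2\exp(-\ell)$.

*Part B.* Since $s\le2q/\ell^5$, we have $q\ge Cs\ell^4$ for large $\ell$. The cited theorem applies to the columns $D_{T,w_T}\cdots D_{1,w_1}e$, with failure probability at most $\exp(-\ell^4)$. For a fixed suffix $b$, the columns with $w=ab$ are the images of the vectors $p_a$ under one orthogonal matrix. This gives B for the $p_a$. Fixing a prefix gives it for the $p'_b$.

*Part C.* Let $r=\lceil16\ell\rceil$ and $m=r^2$. Since $\ell\ge100$ and $q\ge\ell^7$, we have $r\le s$ and $q\ge10m^2$. By averaging over subsets, it suffices to treat sets $\mathcal A,\mathcal B$ with exactly $r$ elements each.

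Fix such sets. The random vector $X=(\chi_{ab})_{a\in\mathcal A,b\in\mathcal B}\in\{\pm1\}^m$ satisfies $\mathbb EXX^T=I$. Its law is symmetric, as one sees by flipping all $\xi_{1,i}$. The vector $Z=(\sqrt q\,f(ab))$ is a sum of $q$ independent copies of $X/\sqrt q$. With a standard Gaussian vector $\gamma\in\mathbb R^m$,

$$\mathbb E\exp(-\|Z\|^2/2)=\mathbb E_\gamma\Big(\mathbb E_X\cos\big(\gamma^TX/\sqrt q\big)\Big)^q .$$

If $\|\gamma\|^2\le10m$, then $|\gamma^TX|/\sqrt q\le1$. On $[-1,1]$ we have $0\le\cos y\le1-y^2/3$, so the $q$-th power is at most $\exp(-\|\gamma\|^2/3)$. Also, $\mathbb E\exp(\|\gamma\|^2/4)=2^{m/2}$ bounds the probability that $\|\gamma\|^2>10m$. Therefore

$$\mathbb E\exp(-\|Z\|^2/2)\le(5/3)^{-m/2}+2^{m/2}\exp(-5m/2)\le2\exp(-m/4).$$

By Markov's inequality,

$$\Pr\big(\|Z\|^2<m/4\big)\le2\exp(-m/8)\le2\exp(-2\ell r).$$

There are at most $T\exp(\ell r)$ choices of $t,\mathcal A,\mathcal B$. So C fails with probability at most $4\ell\exp(-\ell r)$.

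For $\ell$ above an absolute constant, the three failure probabilities sum to less than one. ∎
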